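# A Midpoint Proof of the Iteration Bounds for Weighted Barrier Decomposition in Two Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Ozevin [7] bounded the number of Newton steps taken by the weighted barrier decomposition algorithm on two-stage stochastic linear programs with $n$ first-stage and $\hat n$ second-stage variables. We give a short, self-contained proof in their setting: uniformly strictly feasible recourse, exact second-stage computations, and a centered starting point. Reducing the barrier parameter from $\mu_0$ to $\epsilon$ takes $O(\sqrt{\kappa(n+\hat n)}\ln(\mu_0/\epsilon))$ Newton steps in the short-step variant and $O(\kappa(n+\hat n)\ln(\mu_0/\epsilon))$ in the long-step variant. Here $\kappa$ is the number of equally likely scenarios or, for any distribution satisfying their third-moment assumption, the constant in that assumption. Both bounds follow from one midpoint inequality. Nothing is differentiated with respect to the barrier parameter.

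**Key Words:** Two stage stochastic programming, Benders decomposition, interior point methods, weighted barrier, iteration complexity

## 1. Introduction

Zhao [14] analyzed a decomposition method for two-stage stochastic linear programs that smooths each recourse problem by a log-barrier and takes Newton steps in the first-stage variables. Mehrotra and Ozevin extended the method to semidefinite programs [8], and proposed weighting each second-stage barrier by the probability of its scenario [9]. The iteration bounds for this weighted barrier decomposition algorithm (WBDA) are Theorems 8.1 and 8.2 of [7]; see also [10] for discrete support.

Much of the work in such an analysis lies in controlling a change of the barrier parameter $\mu$. For short steps, [7] differentiates the gradient and Hessian in $\mu$ and invokes the theory of self-concordant families of Nesterov and Nemirovskii [13]. For long steps it follows [14], differentiating the central path and comparing two proximity measures. Chen and Mehrotra [3] and Necoara and Suykens [11] also rely on the theory in [13] for related decomposition methods. Liu and Tran-Dinh [6] obtain a short-step bound by estimating how far the subproblem solutions move.

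We replace this part of the analysis by an elementary inequality. Let $\eta(\mu,x)$ be the weighted barrier objective, let $G(\mu,x)=\eta(\mu,x)-\inf\eta(\mu,\cdot)$, and let $N=n+\hat n$. The function $\eta$ is concave in $\mu$, while $\eta+N\mu\ln\mu$ is jointly convex in $(\mu,x)$. Adding the two corresponding midpoint inequalities gives
$$G((1-a)\mu,x)\le 2G(\mu,x)+N\mu(a^2+a^4),\qquad 0\le a\le1 .$$
Small $a$ yields the short-step bound, constant $a$ yields the long-step bound, and $a=1$ bounds the error of the final iterate.

What remains concerns a single function with $\mu$ fixed. We need three derivatives of that function, and none of the analyticity results of [7, Sections 4–5]. Finite support needs no separate analysis, and even the existence of the first-stage central path is not used.

Several ingredients are known. The moment assumption, and its use to pass self-concordance through an expectation, come from [7]. Self-concordance of a partially minimized barrier is treated in [13; 14; 2]. The closest precedent for our counting argument is Boyd and Vandenberghe [1, Section 11.5]. They cover both step regimes of the ordinary barrier method by bounding the function gap, using the dual solution at an exact center. The midpoint inequality holds at every strictly feasible point. Its reflection argument is in the spirit of the classical inequality $(g')^2\le 2g\sup|g''|$ for nonnegative functions on the line [4].

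Section 2 gives the model and the algorithm. Sections 3 and 4 treat a fixed barrier parameter. Section 5 proves the midpoint inequality, and Section 6 states and proves the iteration bounds. Remark 6.1 explains our reading of the statements in [7]. In particular, our long-step bound is the one announced and derived there, without the square root that appears in the last line of its Theorem 8.2. Appendix A proves the standard estimates for Newton steps, so no result from interior point theory is assumed.

## 2. The Weighted Barrier Recourse Formulation

### 2.1 Assumptions and Notation

Consider the problem
$$\min_{x\in\mathcal P}\ \tilde\eta(x):=c^Tx+E[\tilde\rho^\xi(x)],\qquad \mathcal P:=\{x\in\mathbb R^n_+\mid Ax=b\},\tag{2.1}$$
$$\tilde\rho^\xi(x):=\inf\{(p^\xi)^Ty\mid W^\xi y=h^\xi-T^\xi x,\ y\in\mathbb R^{\hat n}_+\}.$$
The distribution of $\xi$ is arbitrary, the data are measurable in $\xi$, and $E\|p^\xi\|<\infty$. We usually drop the superscript $\xi$. We write $N:=n+\hat n$, $e$ for the vector of ones, and $X,Y$ for the diagonal matrices formed from $x,y$. The symbol $D$ denotes differentiation in $x$ along directions in $\ker A$.

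Let $\mathcal P_o$ be the interior, relative to $\{x\mid Ax=b\}$, of the set $\{x>0\mid Ax=b,\ E[\tilde\rho^\xi(x)]<\infty\}$. We use the following parts of the assumptions of [7].

**A1** The matrices $A$ and $W^\xi$ have full row rank.

**A2** The set $\mathcal P_o$ is nonempty.

**A3** There is a constant $\iota\ge1$ such that, for every $x\in\mathcal P_o$ and every $\xi$, the equations $W\hat y=h-Tx$ and $W^T\hat z+\hat s=p$ have a solution with all entries of $\hat y$ and $\hat s$ in $[1/\iota,\iota]$.

### 2.2 The Weighted Log-Barrier Problem

For $\mu\ge0$ and $x\in\mathcal P_o$ define
$$\rho^\xi(\mu,x):=\inf\Big\{p^Ty-\mu\sum_j\ln y_j\ \Big|\ Wy=h-Tx,\ y>0\Big\},\tag{2.2}$$
$$\eta(\mu,x):=c^Tx-\mu\sum_i\ln x_i+E[\rho^\xi(\mu,x)].\tag{2.3}$$
Since a positive feasible $y$ exists, $\eta(0,x)=\tilde\eta(x)$. Below, $C$ denotes constants that do not depend on $x$ or $\xi$. They do not enter the iteration bounds.

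**Lemma 2.1** *Assume A1–A3.*

*(i) The function $\eta$ is finite. For each $\mu>0$, problem (2.2) has a unique minimizer $y=y^\xi(\mu,x)$. It is smooth in $x$, measurable in $\xi$, and has entries in $[1/C,C]$.*

*(ii) $\mathcal P_o=\{x>0\mid Ax=b\}$.*

**Proof.** (i) On its feasible set, the objective of (2.2) equals
$$(p-\hat s)^T\hat y+\sum_j(\hat s_jy_j-\mu\ln y_j).$$
By A3, the summands are uniformly bounded below, and at $y=\hat y$ they are uniformly bounded above. Hence $|\rho^\xi|\le C(1+\|p\|)$, and $\eta$ is finite.

For $\mu>0$, each summand is strictly convex and tends uniformly to infinity as $y_j\to0$ or $y_j\to\infty$. This gives a unique minimizer and the bounds on its entries. The optimality conditions
$$p-\mu Y^{-1}e=W^Tz,\qquad Wy=h-Tx\tag{2.4}$$
have a nonsingular Jacobian in $(y,z)$ by A1. By the implicit function theorem, $y$ depends smoothly on $x$ and on the data.

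(ii) Fix $\bar x\in\mathcal P_o$, and let $\bar y$ be the primal vector that A3 provides at $\bar x$. Put $\Lambda(x):=x+\iota^{-2}(x-\bar x)$. For $x\in\mathcal P_o$, the vector $\hat y+\iota^{-2}(\hat y-\bar y)$ is nonnegative, uniformly bounded, and feasible at $\Lambda(x)$. Thus $E[\tilde\rho^\xi]<\infty$ on the relatively open set $\Lambda(\mathcal P_o)$, whose positive points therefore lie in $\mathcal P_o$.

Now let $x>0$ satisfy $Ax=b$. The points $\Lambda^{-k}(x)$ are positive and converge to $\bar x$. They lie in $\mathcal P_o$ for large $k$, and so, by downward induction, for $k=0$. □

**Remark 2.1** The estimates in [7] use a feasible $\hat y\ge e/\iota$ together with uniform bounds on $p$ and on the feasible $y$. These conditions also imply A3, with a larger $\iota$. Indeed, comparing objective values with $\hat y$ shows that the minimizer $y$ of (2.2) for $\mu=1$ is uniformly bounded away from zero. By (2.4), the pair $(y,Y^{-1}e)$ then meets A3.

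### 2.3 The Algorithm

Fix a scaling constant $\kappa\ge1$, to be specified in Section 4. For $\mu>0$ put
$$f_\mu(x):=\frac{\kappa}{\mu}\,\eta(\mu,x),\qquad \|u\|_x:=\big(D^2f_\mu(x)[u,u]\big)^{1/2}.$$
Lemma 3.1 shows that $f_\mu$ is $C^3$ and that $\|\cdot\|_x$ is a norm on $\ker A$. The Newton direction $d\in\ker A$ and the proximity measure $\delta$ are defined by
$$Df_\mu(x)[v]+D^2f_\mu(x)[d,v]=0\quad\text{for all }v\in\ker A,\tag{2.5}$$
$$\delta(\mu,x):=\|d\|_x=\max\{Df_\mu(x)[v]\mid v\in\ker A,\ \|v\|_x\le1\}.\tag{2.6}$$

**WBDA** [7]. The input consists of $\beta,\gamma\in(0,1)$, a rule for the step size $\theta$, numbers $\mu_0>\epsilon>0$, and a point $x^0\in\mathcal P_o$.

*Initialization.* Set $x=x^0$ and $\mu=\mu_0$.

*Step 1.* While $\delta(\mu,x)>\beta$, replace $x$ by $x+\theta d$.

*Step 2.* If $\mu\le\epsilon$, return $x$. Otherwise replace $\mu$ by $\gamma\mu$ and repeat Step 1.

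As in [7], second-stage minimizers and expectations are computed exactly.

## 3. Derivatives of the Barrier Recourse Function

Fix $\mu>0$. For $u,v\in\ker A$, let $y_u:=Dy[u]$ and $y_{uv}:=D^2y[u,v]$ be the derivatives of the second-stage minimizer. Define the random vector
$$\ell(u):=(X^{-1}u,\ Y^{-1}y_u)\in\mathbb R^N .$$

**Lemma 3.1** *Under A1–A3, the function $\eta(\mu,\cdot)$ is $C^3$ on $\mathcal P_o$, and*
$$D^2\eta[u,u]=\mu\,E\|\ell(u)\|^2,\qquad D^3\eta[u,u,v]=-2\mu\,E\sum_j\ell_j(u)^2\ell_j(v).\tag{3.1}$$

**Proof.** Differentiating the second equation in (2.4) gives $Wy_u=-Tu$ and $y_{uv}\in\ker W$. By the first equation, $p-\mu Y^{-1}e$ is orthogonal to $\ker W$, and hence so is its derivative $\mu Y^{-2}y_u$. When we differentiate $\rho=p^Ty-\mu\sum_j\ln y_j$ successively, every term containing a second derivative of $y$ therefore vanishes:
$$\begin{aligned}
D\rho[u]&=(p-\mu Y^{-1}e)^Ty_u,\\
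D^2\rho[u,u]&=\mu\|Y^{-1}y_u\|^2,\\
D^3\rho[u,u,v]&=-2\mu\sum_j(Y^{-1}y_u)_j^2\,(Y^{-1}y_v)_j .
\end{aligned}\tag{3.2}$$

It remains to justify differentiation under the expectation. Given $u$, fix $\bar x\in\mathcal P_o$ and $t>0$ with $\bar x+tu\in\mathcal P_o$. The vector
$$w:=\big(y(\mu,\bar x+tu)-y(\mu,\bar x)\big)/t$$
is bounded uniformly in $\xi$ and satisfies $Ww=-Tu$. At any $x\in\mathcal P_o$ we thus have $y_u-w\in\ker W$, so $\|Y^{-1}y_u\|^2=y_u^TY^{-2}w$. Consequently $\|Y^{-1}y_u\|\le\|Y^{-1}w\|\le C$.

For fixed directions, the three expressions in (3.2) are therefore bounded by the integrable function $C(1+\|p\|)$. By polarization, so are all partial derivatives of order at most three. Dominated convergence shows that $E[\rho^\xi]$ is $C^3$, with derivatives given by the expectations of (3.2). Adding the first-stage terms proves (3.1). □

## 4. Self-Concordance Under the Probabilistic Assumption

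The probabilistic assumption of [7] is the following.

**A4** For all $\mu>0$, $x\in\mathcal P_o$ and $u\in\ker A$, the random variable $Z:=(D^2\rho^\xi(\mu,x)[u,u])^{1/2}$ satisfies
$$E[Z^3]\le\sqrt\kappa\,\big(E[Z^2]\big)^{3/2}.$$

This is inequality (6.16) of [7], with $\kappa$ playing the role of $\tilde K$. It is the only form in which the hypothesis of a self-concordant random matrix is used there.

*Finite support is a special case.* If the scenarios have probabilities $\pi^i\ge\pi_{\min}>0$, then $\max Z\le(E[Z^2]/\pi_{\min})^{1/2}$ and $E[Z^3]\le(\max Z)E[Z^2]$. So A4 holds with $\kappa=1/\pi_{\min}$. In particular, it holds with $\kappa=K$ for $K$ equally likely scenarios.

**Lemma 4.1** *Assume A1–A4. For $\mu>0$, $x\in\mathcal P_o$ and $u,v\in\ker A$,*
$$|D^3f_\mu(x)[u,u,v]|\le2\|u\|_x^2\|v\|_x .\tag{4.1}$$
*Moreover, $x+u\in\mathcal P_o$ whenever $\|u\|_x<1$.*

**Proof.** By (3.1), $\|u\|_x^2=\kappa E\|\ell(u)\|^2$. Using A4, (3.2) and $\kappa\ge1$, we get
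$$E\sum_j|\ell_j(u)|^3\le\|X^{-1}u\|^3+E\|Y^{-1}y_u\|^3\le\sqrt\kappa\,\big(E\|\ell(u)\|^2\big)^{3/2}=\frac{\|u\|_x^3}{\kappa}.$$
Hölder's inequality in (3.1) now gives
$$|D^3f_\mu(x)[u,u,v]|\le2\kappa\Big(E\sum_j|\ell_j(u)|^3\Big)^{2/3}\Big(E\sum_j|\ell_j(v)|^3\Big)^{1/3}\le2\|u\|_x^2\|v\|_x .$$
The last assertion follows from $\|X^{-1}u\|\le\|u\|_x$ and Lemma 2.1(ii). □

The usual estimates for Newton steps follow from Lemma 4.1 by integrating along segments; Appendix A gives the proof. Put
$$\phi(\mu,x):=f_\mu(x)-\inf_{\mathcal P_o}f_\mu,\qquad \omega(t):=t-\ln(1+t).$$

**Proposition 4.1** *Assume A1–A4. Let $\mu>0$, $x\in\mathcal P_o$ and $\delta=\delta(\mu,x)$.*

*(i) The step to $x+d/(1+\delta)$ stays in $\mathcal P_o$ and decreases $f_\mu$ by at least $\omega(\delta)$. In particular, $\omega(\delta)\le\phi(\mu,x)$.*

*(ii) If $\delta<1$, then $\phi(\mu,x)\le\omega(-\delta)$.*

*(iii) If $\delta<1$, then $x+d\in\mathcal P_o$ and*
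$$\delta(\mu,x+d)\le\frac{\delta^2}{1-\delta}+\frac{\delta^3}{3(1-\delta)^2}.$$

## 5. A Midpoint Inequality for the Barrier Parameter

For $\mu\ge0$ let $G(\mu,x):=\eta(\mu,x)-\inf_{\mathcal P_o}\eta(\mu,\cdot)$. We use the convention $0\ln0=0$.

**Lemma 5.1** *Assume A1–A3. For $\mu>0$, $x\in\mathcal P_o$ and $0\le a\le1$,*
$$G((1-a)\mu,x)\le2G(\mu,x)+N\mu(a^2+a^4).\tag{5.1}$$

**Proof.** Put $\mu_\pm:=(1\pm a)\mu$. Each $\rho^\xi(\cdot,x)$ is an infimum of affine functions, so $\eta(\cdot,x)$ is concave. Hence
$$\eta(\mu_-,x)+\eta(\mu_+,x)\le2\eta(\mu,x).\tag{5.2}$$

On the other hand,
$$\eta(\mu,x)+N\mu\ln\mu=c^Tx+\sum_i\mu\ln\frac{\mu}{x_i}+E\Bigg[\inf_{\substack{y>0\\ Wy+Tx=h}}\Big(p^Ty+\sum_j\mu\ln\frac{\mu}{y_j}\Big)\Bigg].$$
The function $(\mu,t)\mapsto\mu\ln(\mu/t)$ is convex on $[0,\infty)\times(0,\infty)$. Partial minimization and expectation preserve convexity, so the displayed function is jointly convex in $(\mu,x)$. For any $x'\in\mathcal P_o$, its midpoint inequality between $(\mu_-,x')$ and $(\mu_+,x)$ reads
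$$2\eta\Big(\mu,\frac{x+x'}2\Big)\le\eta(\mu_-,x')+\eta(\mu_+,x)+N\mu\,\psi(a),\tag{5.3}$$
where $\psi(a):=(1-a)\ln(1-a)+(1+a)\ln(1+a)$.

Add (5.2) and (5.3). The term $\eta(\mu_+,x)$ cancels, leaving
$$\eta(\mu_-,x)-\eta(\mu_-,x')\le2\Big[\eta(\mu,x)-\eta\Big(\mu,\frac{x+x'}2\Big)\Big]+N\mu\,\psi(a).$$
The bracket is at most $G(\mu,x)$. The inequality $\ln(1+s)\le s-s^2/2+s^3/3$ gives $\psi(a)\le a^2+\frac23a^4$. Taking the supremum over $x'$ proves (5.1). □

## 6. Convergence Analysis of the Weighted Barrier Algorithms

Both theorems apply to discrete and continuous distributions. For $K$ equally likely scenarios they hold with $\kappa=K$ under A1–A3 alone. The $O(\cdot)$ forms are stated for $\epsilon\le\mu_0/2$.

**Theorem 6.1** *Assume A1–A4. Let $\beta=(2-\sqrt3)/2$, $\theta=1$, and $\gamma=1-\sigma/\sqrt{\kappa N}$ with $0<\sigma\le0.1$. Suppose $\delta(\mu_0,x^0)\le\beta$. Then WBDA stays in $\mathcal P_o$ and takes at most one Newton step after each reduction of $\mu$. For fixed $\sigma$, it terminates after $O(\sqrt{\kappa(n+\hat n)}\,\ln(\mu_0/\epsilon))$ Newton steps.*

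**Theorem 6.2** *Assume A1–A4. Let $\beta=1/6$, $\theta=1/(1+\delta)$, and $\gamma\in(0,1)$. Suppose $\delta(\mu_0,x^0)\le\beta$. Then WBDA stays in $\mathcal P_o$ and takes at most*
$$\frac{3+160\,\kappa N(1-\gamma)^2}{\gamma}$$
*Newton steps after each reduction of $\mu$. For fixed $\gamma$, it terminates after $O(\kappa(n+\hat n)\ln(\mu_0/\epsilon))$ Newton steps.*

**Remark 6.1** These are Theorems 8.1 and 8.2 of [7], with the same parameters $\beta,\sigma,\theta$. We resolve three inconsistencies in that report in favor of its proofs.

1. Its statements write $n+m$ where its introduction and proofs have $n+\hat n$.
2. Its Lemma 8.1 includes the factor $\sqrt\kappa$ in $\delta$, as we do, although its listing of the algorithm omits it.
3. The last bound of its Theorem 8.2 is printed with a square root. The introduction of [7] announces $O(\tilde K(n+\hat n)\ln(\mu_0/\epsilon))$, and this is also what its proof gives on replacing $K$ by $\tilde K$. We regard the square root as a misprint and do not claim that bound for fixed $\gamma$.

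The two proofs begin in the same way. Put $a=1-\gamma$. The algorithm reduces $\mu$ at most
$$\lceil a^{-1}\ln(\mu_0/\epsilon)\rceil\tag{6.1}$$
times, and takes no Newton step before the first reduction. Just before each reduction, $\delta(\mu,x)\le\beta$. Since $\phi(\mu,x)=\kappa G(\mu,x)/\mu$, Lemma 5.1 and Proposition 4.1(ii) give
$$\phi(\gamma\mu,x)\le\frac{2\omega(-\beta)+\kappa Na^2(1+a^2)}{\gamma}.\tag{6.2}$$

### 6.1 Complexity of the Short-Step Algorithm

**Proof of Theorem 6.1.** Here $\omega(-\beta)<0.01$, $\kappa Na^2=\sigma^2\le0.01$, and $a\le0.1$. By (6.2),
$$\phi(\gamma\mu,x)\le\frac{0.02+0.0101}{0.9}<0.034<\omega(2/7).$$
Proposition 4.1(i) gives $\delta(\gamma\mu,x)<2/7$. By Proposition 4.1(iii), a full Newton step is feasible and leaves $\delta$ at most $68/525<0.13<\beta$. The total number of steps is therefore at most (6.1), with $a^{-1}=\sqrt{\kappa N}/\sigma$. □

### 6.2 Complexity of the Long-Step Algorithm

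**Proof of Theorem 6.2.** Since $\omega(-1/6)<1/60$, inequality (6.2) gives
$$\phi(\gamma\mu,x)\le\frac{1/30+2\kappa Na^2}{\gamma}.$$
By Proposition 4.1(i), each step taken while $\delta>1/6$ is feasible and decreases the nonnegative function $\phi(\gamma\mu,\cdot)$ by at least $\omega(1/6)>1/80$. Thus at most $(3+160\kappa Na^2)/\gamma$ steps occur. Multiplying by (6.1) gives the total. □

### 6.3 Accuracy of the Final Iterate

**Corollary 6.1** *Under the hypotheses of either theorem, the returned point satisfies*
$$\tilde\eta(x)-\inf_{\mathcal P}\tilde\eta\le(2N+1)\epsilon .$$

**Proof.** By convexity and Lemma 2.1(ii), $\tilde\eta$ has the same infimum over $\mathcal P$ and $\mathcal P_o$. The left side is therefore $G(0,x)$. At termination $\mu\le\epsilon$ and $G(\mu,x)\le\mu\,\omega(-\beta)/\kappa\le\mu/2$. Apply Lemma 5.1 with $a=1$. □

## 7. Concluding Remarks

The probabilistic assumption enters only through Lemma 4.1, which concerns Newton's method at a fixed barrier parameter. The effect of changing the parameter is governed by Lemma 5.1, which uses no derivatives and is the same for every distribution. Like the analysis in [7], ours assumes exact second-stage solutions and exact expectations. It does not address the errors introduced by approximate centering or numerical integration.

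## Appendix

### A Newton Steps for Self-Concordant Functions

Parts (i) and (ii) of Proposition 4.1 and their proofs are standard; see [13] and [12, Section 4.1]. Part (iii) is slightly sharper than the textbook bound $(\delta/(1-\delta))^2$, which lets us keep the value $\sigma=0.1$ of [7]. Hildebrand [5] determined the optimal bound of this kind.

**Proof of Proposition 4.1.** Write $f=f_\mu$. Let $u,v\in\ker A$ be nonzero, with $x+u\in\mathcal P_o$. Put $x_t=x+tu$ for $0\le t\le1$, and $r=\|u\|_x$. By (4.1),
$$\Big|\frac{d}{dt}\ln\|v\|_{x_t}\Big|\le\|u\|_{x_t}.\tag{A.1}$$
Taking $v=u$ shows that $1/\|u\|_{x_t}$ is 1-Lipschitz in $t$. Hence
$$\frac r{1+tr}\le\|u\|_{x_t}\le\frac r{1-tr}.\tag{A.2}$$
Squaring and integrating against $(1-t)\,dt$ gives
$$\omega(r)\le f(x+u)-f(x)-Df(x)[u]\le\omega(-r).\tag{A.3}$$
The upper bounds in (A.2) and (A.3) require $r<1$. The steps in (i) and (iii) have norm less than one, so they are feasible by Lemma 4.1. Those two parts are trivial when $d=0$.

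(i) Take $u=d/(1+\delta)$. Then $r=\delta/(1+\delta)$ and $Df(x)[u]=-\delta r$. By (A.3), the decrease is at least $\delta r-\omega(-r)=\omega(\delta)$.

(ii) For every feasible $x+u$, (2.6) and (A.3) give $f(x)-f(x+u)\le\delta r-\omega(r)$. The right side is largest at $r=\delta/(1-\delta)$, where it equals $\omega(-\delta)$.

(iii) Take $u=d$. Integrating (A.1) over $[t,1]$ and using (A.2) gives
$$\|v\|_{x_t}\le\frac{1-t\delta}{1-\delta}\,\|v\|_{x_1}.$$
By Taylor's formula, (2.5), (4.1) and (A.2),
$$Df(x_1)[v]=\int_0^1(1-t)\,D^3f(x_t)[d,d,v]\,dt\le\frac{\delta^2}{1-\delta}\,\|v\|_{x_1}\int_0^1\frac{2(1-t)}{1-t\delta}\,dt .$$
Convexity gives $1/(1-t\delta)\le1+t\delta/(1-\delta)$ on $[0,1]$. The last integral is therefore at most $1+\delta/(3(1-\delta))$, and (2.6) at $x_1$ gives the claim. □
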